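# Universality of Boolean Matrix Decompositions and the Limits of Partial Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Miron et al. proposed to establish the uniqueness of a Boolean matrix decomposition by checking one rank-1 term at a time. We show how little such local information implies. For all large $K$, the solutions of any 3-CNF formula of size at most $2^K/(K^{3/2}\,\mathrm{polylog}\,K)$ can be realized as the $K$-term decompositions of a binary matrix, so that no two decompositions share a term and each solution is read from fixed positions. For realizations with these properties, the size bound is optimal up to the polylogarithmic factor. Consequently, a matrix of Boolean rank $K$ can have $2^{2^K/K^{3/2+o(1)}}$ minimum decompositions, each determined by any one of its terms. Deciding uniqueness is coNP-complete even for such decompositions, through a reduction that encodes a formula of size $s$ in rank $(1+o(1))\log_2 s$. We also give an algorithm that decides Boolean rank and uniqueness in time $2^{O(2^K/\sqrt K)}$, plus a polynomial in the size of the matrix.

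*Keywords:* Boolean factorization, Boolean rank, partial uniqueness, universality, biclique cover

## 1. Introduction

*Boolean matrix factorization (BMF)* writes a binary matrix as the logical OR of a few rank-1 binary matrices (see [2, 3] for surveys). When the terms are interpreted as sources or classes, one needs to know whether the data determine them.

Miron, Diop, Larue, Robin and Brie [1] approached this question through *partial uniqueness*: a term is partially unique if it cannot be changed while the others stay fixed. Their Theorem 3.3 asserts that a minimum decomposition is unique exactly when all its terms are partially unique. The sufficiency part fails already for a $3\times3$ matrix (Example 2.1). This leaves open how large the failure can be, and whether a stronger but still tractable condition could repair it.

Other uniqueness results have appeared since. DeSantis et al. [4] proved uniqueness when a matrix of Boolean rank $K$ contains a $K\times K$ permutation submatrix. Lin and Xu [5] characterized the identifiability of one factor in a model where all latent classes occur, and verify their condition with a SAT solver.

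A second line of work concerns the Boolean rank itself, which is NP-hard to compute [6]. Searching the matrix after removing repeated rows and columns takes time $2^{O(K2^K)}$ (see [7]). The results closest to ours are those of Cygan, Pilipczuk and Pilipczuk [8] for edge clique covers, and of Chandran, Issac and Karrenbauer [9] for the Boolean rank. They reduce 3-SAT instances of size $s$ to instances with $K=O(\log s)$, without determining the best constant. For nonnegative factorizations, Shitov [10] proved a universality theorem for the space of solutions.

**Contributions:** We prove a universality theorem for the Boolean BMF (Theorem 3.1). It realizes the solutions of a formula of size $s$ as decompositions with no common term, in rank
$$K=\log s+\tfrac32\log\log s+O(\log\log\log s).$$
Both coefficients, $1$ and $3/2$, are optimal for such realizations (Theorem 4.1). We deduce that the strongest form of partial uniqueness is compatible with doubly exponentially many decompositions (Theorem 5.1). We also deduce that no necessary and sufficient uniqueness condition can be checked in polynomial time unless P = NP (Theorem 5.2). To our knowledge, these results are new. They also lower the rank in the reductions of [8, 9] to $(1+o(1))\log s$, while Theorem 5.3 reduces the exponent of the search algorithm by a factor of order $K^{3/2}$.

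Encoding indices by logarithmically many terms is an idea of [8]. We combine it with classical tools for routing in the hypercube [11, 12, 13], with weight tags as in Berger codes [14], and with superimposed codes [15].

Section 2 gives definitions and two examples. Section 3 proves the universality theorem, and Section 4 its optimality. Section 5 derives the consequences for uniqueness, and Section 6 concludes.

**Notation:** Matrices and vectors are in bold. We write $[K]=\{1,\dots,K\}$ and $\mu_K=\binom K{\lfloor K/2\rfloor}=\Theta(2^K/\sqrt K)$. Logarithms are in base 2, and $\diamond$ is the Boolean matrix product. A *formula* is a CNF formula with at least one variable and with one to three literals per clause. Its *size* is the larger of its numbers of variables and clauses.

## 2. Boolean decompositions and partial uniqueness

A *$K$-decomposition* of a binary matrix is an expression
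$$\boldsymbol X=\bigvee_{k=1}^K\boldsymbol w_k\boldsymbol h_k^{\mathsf T}=\boldsymbol W\diamond\boldsymbol H^{\mathsf T}$$
with binary factors. The order of the terms is ignored. The least possible $K$ is the Boolean rank, $\mathrm{rank}_{\mathbb B}\{\boldsymbol X\}$. For this $K$ the terms are nonzero and distinct, and each term determines its two factors.

The *labels* of row $i$ and column $j$ are $W(i)=\{k:\boldsymbol W_{ik}=1\}$ and $H(j)=\{k:\boldsymbol H_{jk}=1\}$. Thus
$$\boldsymbol X_{ij}=1\iff W(i)\cap H(j)\neq\emptyset .$$

**Definition 2.1** ($q$-partial uniqueness)**.** *Let $\mathrm{rank}_{\mathbb B}\{\boldsymbol X\}=K$ and $1\le q\le K$. A $K$-decomposition is $q$-partially unique if no other $K$-decomposition has $K-q$ or more terms in common with it.*

The case $q=1$ is the partial uniqueness of [1], imposed on every term. The case $q=K$ is *full uniqueness*. The last condition before it, $q=K-1$, says that each single term determines all the others.

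**Example 2.1.** Consider
$$\boldsymbol X=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$
Join two ones if they share a row or a column. This gives a 6-cycle, and a term covers at most two ones, which must be adjacent. So the Boolean rank is 3, and the 3-decompositions are the two perfect matchings of the cycle: one by rows and one by columns. Both are 2-partially unique, contrary to [1, Theorem 3.3]. The row and column decompositions of the $4\times4$ analogue are noted in [4, Example 5].

**Example 2.2.** For $K\ge2$, the complement of the identity matrix of order $\mu_K$ has Boolean rank $K$ [16]. Label its rows bijectively by the $\lfloor K/2\rfloor$-subsets of $[K]$, and put $H(j)=[K]\setminus W(j)$. This gives at least $\mu_K!/K!$ decompositions.

Each is 1-partially unique. Indeed, every row and every column of term $k$ contains a position $(i,j)$ with $W(i)\setminus W(j)=\{k\}$, which only this term covers. Any replacement must therefore contain term $k$. Every index is a row or a column of that term, so a larger one would cover a diagonal zero.

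The first example has strong partial uniqueness but only two decompositions. The second has many, but we have only asked for the weakest condition. We next obtain both features together, with control of the whole solution set.

## 3. Universality of the Boolean BMF

**Theorem 3.1** (Universality)**.** *There is a constant $\lambda$ such that the following holds for all sufficiently large $K$. Put*
$$s_K=\left\lfloor \frac{2^K}{K^{3/2}(\log K)^{\lambda}}\right\rfloor .$$
*Given a formula $\varphi(x_1,\dots,x_n)$ of size at most $s_K$, one can construct a binary matrix $\boldsymbol X$, with at most $2^{K+1}$ rows and columns, such that:*

*(i) $\mathrm{rank}_{\mathbb B}\{\boldsymbol X\}\ge K$, and there is a bijection $x\mapsto\mathcal D_x$ from the satisfying assignments of $\varphi$ to the $K$-decompositions of $\boldsymbol X$;*

*(ii) no two $K$-decompositions have a term in common;*

*(iii) there are a column $j_0$ and rows $i_0,\dots,i_n$ such that $x_\nu=1$ if and only if some term of $\mathcal D_x$ covers both $(i_0,j_0)$ and $(i_\nu,j_0)$.*

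*The matrix, and $\mathcal D_x$ for a given $x$, are computed deterministically in time $2^{O(K)}$.*

We first turn $\varphi$ into a network and give each node a signature in $[K]$. The signatures then let us build a matrix in which only neighboring nodes constrain each other.

### 3.1. From a formula to a network

Let $s$ be the size of $\varphi$. Add the clause $x_\nu\vee\neg x_\nu$ for every variable, and repeat the literal of every one-literal clause. There are now at most $5s$ occurrences of variables, and each variable occurs at least twice.

Create a *left node* for each occurrence. Create a *right node* for each clause, and a right node called a *link* for each pair of consecutive occurrences of the same variable. Each side has at most $7s$ nodes. Join each occurrence to its clause and to its one or two links by internally disjoint paths of $T$ edges, called *wires*. The value of $T$ is fixed below.

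The resulting graph has no triangle, and all its degrees are 2 or 3. Let $\Gamma[v]$ consist of $v$ and its neighbors. The *time* $t(v)\in\{0,\dots,T\}$ is the position of $v$ along its wire, counted from the left.

A *state* assigns a bit to each edge, subject to local rules. At a clause node, the incident bits, read as values of the corresponding variables, must satisfy the clause. At every other node they must be equal. States are in bijection with the satisfying assignments of $\varphi$.

**Lemma 3.1** (Routing near the middle layer)**.** *Let $K$ be large and $K/2\le m\le K$. Suppose each side has at most $K2^{m-1}$ nodes. Put*
$$b=\lceil\log(22K)\rceil,\qquad d=m+b,\qquad T=2+2m+2b(2m+1).$$
*In time $2^{O(K)}$ one can find addresses $\alpha(v)\subseteq[d]$ and sets $M_0,\dots,M_{T-1}\subseteq[d]$ of size at most 2 such that:*

*(a) distinct nodes with the same time have distinct addresses;*

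*(b) the addresses of adjacent nodes at times $t$ and $t+1$ differ only inside $M_t$;*

*(c) $m/2-3\sqrt m\le|\alpha(v)|\le m/2+3\sqrt m+b$ for all $v$.*

The proof is in Appendix A. There are $O(K\log K)$ times and $O(\sqrt K)$ address sizes. Recording these two numbers accounts for the factor $K^{3/2}$ in $s_K$. The next lemma records them at almost no extra cost.

**Lemma 3.2** (Tags)**.** *For $\ell\ge2$ there are a set $Z$ of size $\ell+O(\log\ell)$ and a map $\tau:\{0,1\}^\ell\to2^Z$, computable in time $2^{\mathrm{poly}(\ell)}$, with the following property. If $\mathcal Y$ consists of at most four words at pairwise Hamming distance at most 50, and $z\notin\mathcal Y$, then*
$$\Big|\tau(z)\setminus\bigcup_{y\in\mathcal Y}\tau(y)\Big|>50 .$$

*Proof.* Color the words so that distinct words of the same color have equal weight and distance greater than 400. Greedy coloring within each weight uses $\chi=\ell^{O(1)}$ colors.

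Give each color an independent uniform subset of a new set of size $r$. For one color and at most four others, each element belongs to the first subset and to none of the others with probability at least $1/32$. By Chernoff's bound and a union bound over $O(\chi^5)$ choices, some assignment with $r=O(\log\ell)$ always leaves more than 50 such elements. Find it by exhaustive search. Let $\tau(z)$ be the disjoint union of the support of $z$ and the subset of its color.

If the color of $z$ does not occur in $\mathcal Y$, we are done. Otherwise some $y\in\mathcal Y$ has that color, and $z$ has more than 200 ones outside the support of $y$. Each of the other words of $\mathcal Y$ covers at most 50 of these. ∎

We now fix the parameters. Take
$$\ell=\lceil\log(T+1)\rceil+\lceil\log(6\sqrt m+b+1)\rceil+44=\tfrac32\log K+O(\log\log K).$$
For an absolute constant $\lambda_1$ and all $K/2\le m\le K$,
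$$d+|Z|+350\le m+\tfrac52\log K+\lambda_1\log\log K .$$
Choose $m=\lfloor K-\frac52\log K-\lambda_1\log\log K\rfloor$ and $\lambda=\lambda_1+1$. For large $K$ we have $K2^{m-1}\ge7s_K$, so Lemma 3.1 applies.

Partition $[K]$ into fourteen *guard sets* $G_a,G'_a$ ($a\in\mathbb Z_7$), each of size 25, and a set $Y$ containing $[d]$ and a disjoint copy of $Z$. Put $G=\bigcup_aG_a$ and $G'=\bigcup_aG'_a$.

### 3.2. Values and signatures

We represent the bit on an edge by a choice between two elements of $[K]$. For $t\in\mathbb Z$, let $P_t$ be the pair $(2t-1,2t)$, read modulo $K$. Assign pairs to edges as follows.

- For $1\le t\le T-2$, every edge between times $t$ and $t+1$ receives $P_t$.
- The edges at a left node receive distinct pairs among $P_{-2},P_{-1},P_0$.
- The edges at a right node receive distinct pairs among $P_{T-1},P_T,P_{T+1}$.

Any five consecutive pairs are disjoint. Hence two edges have disjoint pairs whenever they share a node or are joined by a third edge.

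The bit 1 *selects* the first element of the pair, and the bit 0 selects the second. Let $L(v)$ be the union of the pairs at $v$. Let $\mathcal S(v)$ be the family of subsets of $L(v)$ selected by the assignments allowed at $v$. It is nonempty, and its members all have size $\deg v$.

For adjacent $u,v$, the set $L(u)\cap L(v)$ is the pair of the edge $uv$. A state is therefore the same as a choice of sets $S_v\in\mathcal S(v)$ satisfying
$$S_u\cap L(v)\subseteq S_v\quad\text{for all adjacent }u,v. \tag{1}$$

Put $E(v)=\bigcup_{u\in\Gamma[v]}L(u)$, so that $|E(v)|\le24$. Let $F_t$ be the union of the sets $P_{t'}$ and $M_{t'}$ with $|t'-t|\le5$, where undefined sets $M_{t'}$ are empty. Then $|F_t|\le44$. The pairs at a node have indices within 3 of its time. Together with Lemma 3.1(b), this gives
$$|t(v)-t|\le1\ \Longrightarrow\ E(v)\subseteq F_t,\text{ and all addresses in }\Gamma[v]\text{ agree outside }F_t. \tag{2}$$

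The *key* $\kappa(v)\in\{0,1\}^\ell$ has three parts:

- a Gray code of $t(v)$;
- a Gray code of the position of $|\alpha(v)|$ in the range of Lemma 3.1(c);
- the indicator of $\alpha(v)$ on $F_{t(v)}$, padded to 44 bits.

In a Gray code, consecutive integers differ in one bit. So any two keys in $\Gamma[v]$ are at distance at most $2+4+44=50$. Define the *signature*
$$\sigma(v)=\alpha(v)\cup\tau(\kappa(v))\subseteq Y,$$
and write $\sigma(\Delta)=\bigcup_{u\in\Delta}\sigma(u)$ for a set $\Delta$ of nodes.

**Lemma 3.3** (Separation)**.** *If $\Delta\subseteq\Gamma[v]$, $u\notin\Delta$ and $v'\in\Gamma[u]$, then*
$$\sigma(u)\not\subseteq\sigma(\Delta)\cup E(v)\cup E(v').$$

*Proof.* If no node of $\Delta$ has the key $\kappa(u)$, use Lemma 3.2 and $|E(v)\cup E(v')|\le48$.

Otherwise let $u'\in\Delta$ have this key. The nodes $u,u'$ have the same time $t$. Their addresses have equal size and agree on $F_t$, but are distinct by Lemma 3.1(a). So there is $k\in\alpha(u)\setminus\alpha(u')$ outside $F_t$. Both $t(v)$ and $t(v')$ are within 1 of $t$. By (2), $k$ lies in no address of $\Delta$, and not in $E(v)\cup E(v')$. It lies in no tag because $k\notin Z$. ∎

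In particular the signatures are distinct, so there are at most $2^K$ nodes.

### 3.3. The matrix

For each node put
$$A_v=(\sigma(v)\cup G)\setminus E(v),\qquad B_v=\big((Y\setminus\sigma(\Gamma[v]))\cup G'\big)\setminus E(v).$$
The definitions and Lemma 3.3 give, respectively,
$$\begin{aligned}u\in\Gamma[v]&\ \Longrightarrow\ A_u,\ B_v,\ L(u)\cup L(v)\text{ are pairwise disjoint},\\ u\notin\Gamma[v]&\ \Longrightarrow\ A_u\cap B_v\ne\emptyset .\end{aligned}\tag{3}$$

The *row candidates* of $v$ are the sets $A_v\cup S$ with $S\in\mathcal S(v)$. Its *column candidates* are the sets $B_v\cup(L(v)\setminus S)$ with $S\in\mathcal S(v)$.

A *probe column* is a set $C\subseteq[K]$ that is disjoint from at least one $G'_a$ and, for each node, meets either all or none of its row candidates. A *probe row* is a set $R\subseteq[K]$ that is disjoint from at least one $G_a$ and, for each node, meets either all or none of its column candidates.

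The matrix $\boldsymbol X$ has a row $r_v$ and a column $c_v$ for each node, together with all probe rows and probe columns. Table 1 gives its entries. It has the dimensions and construction time stated in Theorem 3.1.

| | column $c_v$ | probe column $C$ |
|---|---|---|
| row $r_u$ | $u\notin\Gamma[v]$ | $C$ meets the row candidates of $u$ |
| probe row $R$ | $R$ meets the column candidates of $v$ | $R\cap C\neq\emptyset$ |

*Table 1: Conditions for an entry of $\boldsymbol X$ to equal 1.*

By (1) and (3), each state gives a $K$-decomposition with labels
$$W(R)=R,\quad H(C)=C,\quad W(r_v)=A_v\cup S_v,\quad H(c_v)=B_v\cup(L(v)\setminus S_v). \tag{4}$$
We show that there are no others, beginning with the probes.

**Lemma 3.4** (Rigidity of the probes)**.** *We have $\mathrm{rank}_{\mathbb B}\{\boldsymbol X\}\ge K$. The terms of any $K$-decomposition can be numbered so that $W(R)=R$ and $H(C)=C$ for all probes.*

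*Proof.* Since $|E(v)|<25$, each $A_v$ meets every $G_a$, and each $B_v$ meets every $G'_a$. Hence, for all $k$ and $a$,
$$R_{k,a}=\{k\}\cup G'_a\quad\text{and}\quad C_{k,a}=\{k\}\cup G_a$$
are a probe row and a probe column.

*Step 1: numbering the terms.* Put $g(k)=e+1$ if $k\in G_e$, and $g(k)=0$ if $k\notin G$. Define $g'$ in the same way from the sets $G'_e$. Let $R_k=R_{k,g'(k)}$ and $C_k=C_{k,g(k)}$. The entry $(R_k,C_k)$ is 1.

Let $k\ne l$. The entry $(R_k,C_l)$ is 1 only if $k\in G_{g(l)}$ or $l\in G'_{g'(k)}$. The entry $(R_l,C_k)$ is 1 only if $l\in G_{g(k)}$ or $k\in G'_{g'(l)}$. The two entries cannot both be 1, because $G\cap G'=\emptyset$ and $e+2\ne e$ in $\mathbb Z_7$.

So no term covers two of the positions $(R_k,C_k)$, and the rank is at least $K$. In a $K$-decomposition, number the terms so that $k\in W(R_k)\cap H(C_k)$.

If a probe row $R$ is disjoint from $G$ and $l\notin R$, then the entry $(R,C_l)$ is 0, so $l\notin W(R)$. With the symmetric argument we get
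$$R\cap G=\emptyset\Rightarrow W(R)\subseteq R,\qquad C\cap G'=\emptyset\Rightarrow H(C)\subseteq C. \tag{5}$$

*Step 2: $k\in W(R_{k,a'})\cap H(C_{k,a})$ for all $k,a,a'$.* This intersection is nonempty because the entry is 1. For $k\in Y$, it is contained in $\{k\}$ by (5).

Let $k\in G_e$. For $l\in G\setminus(\{k\}\cup G_{e-1})$, the entry $(R_{k,a'},C_l)$ is 0. Thus
$$W(R_{k,a'})\cap G\subseteq\{k\}\cup G_{e-1}.$$
The column $C_{k,e}=G_e$ has a 1 in this row, and its label lies in $G_e$ by (5). Hence $k\in H(G_e)$. As $k$ and $e$ were arbitrary, $H(G_e)=G_e$ for every $e$.

The entry $(R_{k,a'},G_{e-1})$ is 0, so in fact $W(R_{k,a'})\cap G\subseteq\{k\}$. Since $H(C_{k,a})\subseteq G$ by (5), the claim follows. The case $k\in G'$ is symmetric.

*Step 3: all probes.* Let the probe row $R$ be disjoint from $G_a$. For $l\notin R$ the entry $(R,C_{l,a})$ is 0, so Step 2 gives $W(R)\subseteq R$. Likewise $H(C)\subseteq C$ for every probe column. For $k\in R$, the set $W(R)\cap H(C_{k,a})$ is then a nonempty subset of $R\cap C_{k,a}=\{k\}$. Thus $W(R)=R$, and symmetrically $H(C)=C$. ∎

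### 3.4. Proof of Theorem 3.1

*Every $K$-decomposition has the form (4).* Number its terms as in Lemma 3.4. Fix a node $v$, and put
$$Q=Y\setminus(\sigma(v)\cup L(v)),\qquad Q'=\sigma(\Gamma[v])\setminus L(v).$$

The set $Q$ is disjoint from $A_v\cup L(v)$. By Lemma 3.3 with $\Delta=\{v\}$, it meets $A_u$ for every $u\ne v$. So $Q\cup J$ is a probe column whenever $|J|\le6$ and $J$ meets all or none of the row candidates of $v$.

Taking $J=\emptyset$ gives $W(r_v)\cap Q=\emptyset$. Taking $J=\{k\}$ for each $k\notin L(v)$ then gives
$$W(r_v)\setminus L(v)=A_v .$$
Now take $J=L(v)\setminus W(r_v)$. If $J$ met every member of $\mathcal S(v)$, the entry $(r_v,Q\cup J)$ would be a 1 that no term covers. Hence $S\subseteq W(r_v)$ for some $S\in\mathcal S(v)$.

The set $Q'$ is disjoint from $B_v\cup L(v)$. For $u\ne v$ there is $w\in\Gamma[v]\setminus\Gamma[u]$, since the network has no triangle and no node of degree less than 2. By Lemma 3.3, $\sigma(w)$ has an element outside $\sigma(\Gamma[u])\cup E(u)\cup E(v)$. This element lies in $Q'\cap B_u$.

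The previous argument therefore applies to the probe rows $Q'\cup J$. It gives $H(c_v)\setminus L(v)=B_v$, and $L(v)\setminus S'\subseteq H(c_v)$ for some $S'\in\mathcal S(v)$.

Since the entry $(r_v,c_v)$ is 0,
$$S\subseteq W(r_v)\cap L(v)\subseteq L(v)\setminus H(c_v)\subseteq S'.$$
As $|S|=|S'|$, these four sets are equal. Call their common value $S_v$. For adjacent $u,v$, the zero entry $(r_u,c_v)$ gives (1). Thus the sets $S_v$ form a state, and (4) holds.

*Different states share no term.* In (4), term $k$ covers $(R_l,C_l)$ exactly when $l=k$. So a common term of $\mathcal D_x$ and $\mathcal D_{x'}$ has the same number $k$ in both.

Suppose $x_\nu\ne x'_\nu$, and take a wire of this variable. Since $T-2\ge K$, one of its edges has a pair containing $k$. At an endpoint $v$ of that edge, $k\in W(r_v)$ holds in exactly one of the two decompositions. Their $k$th terms therefore differ. This proves (i) and (ii).

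*Reading the assignment.* Take $(i_0,j_0)=(R_1,C_1)$, which only term 1 covers. Let $i_\nu=r_v$, where $v$ is at time 1 on a wire of $x_\nu$. Since $P_1=(1,2)$, we have $1\in W(r_v)$ exactly when $x_\nu=1$. This proves (iii). ∎

## 4. Optimality of the size bound

We use two enumeration results. The number of upward-closed families of subsets of $[K]$ is $2^{(1+o(1))\mu_K}$ [17], and so is the number of union-closed families [18]. See also [19] for both.

Call a family *irredundant* if no member is a union of other members, counting $\emptyset$ as the empty union. Such a family can be recovered from the union-closed family it generates. So there are at most $2^{(1+o(1))\mu_K}$ irredundant families.

Given $\boldsymbol X\ne\boldsymbol 0$, delete rows one at a time while some row is an OR of other remaining rows, the empty OR included. Then do the same for columns, and call the result $\boldsymbol X^\circ$. Every row of $\boldsymbol X$ is an OR of kept rows, and similarly for columns. Hence
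$$\boldsymbol X=\boldsymbol U\diamond\boldsymbol X^\circ\diamond\boldsymbol V^{\mathsf T} \tag{6}$$
for the following matrices. At a kept row, $\boldsymbol U$ has the corresponding unit vector. At a deleted row $i$, it marks the rows of $\boldsymbol X^\circ$ that are entrywise at most the restriction of row $i$ to the kept columns. The matrix $\boldsymbol V$ is defined symmetrically.

By (6), each decomposition $(\boldsymbol W^\circ,\boldsymbol H^\circ)$ of $\boldsymbol X^\circ$ extends to the decomposition
$$(\boldsymbol U\diamond\boldsymbol W^\circ,\ \boldsymbol V\diamond\boldsymbol H^\circ) \tag{7}$$
of $\boldsymbol X$. In particular the two matrices have the same Boolean rank.

No row or column of $\boldsymbol X^\circ$ is an OR of others; for rows, such a relation would extend to all columns by (6). So in any decomposition of $\boldsymbol X^\circ$, the row labels are distinct and form an irredundant family. The same holds for the column labels.

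Call a decomposition *stiff* if flipping any single entry of $\boldsymbol W$ or $\boldsymbol H$ changes the product. Every 1-partially unique decomposition is stiff.

**Lemma 4.1** (Unique extension)**.** *A stiff decomposition $(\boldsymbol W,\boldsymbol H)$ of $\boldsymbol X$ is the only extension of its restriction to $\boldsymbol X^\circ$.*

*Proof.* First, $\boldsymbol H$ determines $\boldsymbol W$. Suppose $\boldsymbol W'\ne\boldsymbol W$ gives the same product with $\boldsymbol H$. If $\boldsymbol W'$ has a 1 that $\boldsymbol W$ lacks, this 1 can be added to $\boldsymbol W$. Otherwise a 1 can be removed from $\boldsymbol W$. Both contradict stiffness. Likewise $\boldsymbol W$ determines $\boldsymbol H$.

Now let $(\boldsymbol W',\boldsymbol H')$ have the same restriction $(\boldsymbol W^\circ,\boldsymbol H^\circ)$. Both $\boldsymbol W\diamond\boldsymbol H^{\circ\mathsf T}$ and $\boldsymbol W'\diamond\boldsymbol H^{\circ\mathsf T}$ equal the submatrix of kept columns. So both $(\boldsymbol W,\boldsymbol V\diamond\boldsymbol H^\circ)$ and $(\boldsymbol W',\boldsymbol V\diamond\boldsymbol H^\circ)$ decompose $\boldsymbol X$. We obtain in turn $\boldsymbol V\diamond\boldsymbol H^\circ=\boldsymbol H$, $\boldsymbol W'=\boldsymbol W$ and $\boldsymbol H'=\boldsymbol H$. ∎

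**Theorem 4.1** (Optimality)**.** *There is a constant $\lambda'$ such that, for all large $K$, some satisfiable formula of size at most $\lambda'2^K/K^{3/2}$ admits no binary matrix, of any dimensions, with properties (i)–(iii) of Theorem 3.1.*

*Proof.* Put $s=\lfloor\lambda'2^K/K^{3/2}\rfloor$ and $n=\lfloor\sqrt s\rfloor$. Suppose a satisfiable formula in $n$ variables has such a matrix $\boldsymbol X$. Its rank is $K$, and by (ii) all its $K$-decompositions are stiff. By Lemma 4.1, they are exactly the extensions (7). By (iii), the set of satisfying assignments is therefore determined by $\boldsymbol X^\circ$, by $n+1$ rows of $\boldsymbol U$, and by one row of $\boldsymbol V$.

Up to reordering, $\boldsymbol X^\circ$ is determined by two irredundant families. It has at most $2^K$ rows and at most $2^K$ distinct ORs of rows. So, given $\boldsymbol X^\circ$, there are at most $2^{K+1}$ possibilities for a row of $\boldsymbol U$, and likewise for $\boldsymbol V$. The number of solution sets that can occur is thus at most
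$$2^{(2+o(1))\mu_K}\,2^{(K+1)(n+2)}=2^{(2+o(1))\mu_K}.$$

Now consider formulas made of $s$ distinct clauses, each with three distinct unnegated variables. They are satisfiable. Their solution sets are distinct, because a triple is a clause exactly when the assignment vanishing on just that triple fails. For large $K$ their number is
$$\binom{\binom n3}{s}\ge s^{s/3}\ge2^{sK/4}.$$
This exceeds the previous bound when $\lambda'$ is a large enough constant. ∎

## 5. Consequences for uniqueness conditions

### 5.1. The number of partially unique decompositions

Let $f(K,q)$ be the largest number of $q$-partially unique $K$-decompositions of a matrix of Boolean rank $K$. By definition $f(K,K)=1$. One level lower, the number is already doubly exponential.

**Theorem 5.1** (Partial versus full uniqueness)**.** *For large $K$ and all $1\le q\le K-1$,*
$$s_K\le\log f(K,q)\le(1+o(1))(K-q)\mu_K .$$
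*In particular $\log\log f(K,q)=K+O(\log K)$. For $q=1$, the upper bound is asymptotically attained.*

*Proof.* For the lower bound, apply Theorem 3.1 to the formula with $s_K$ variables and no clause.

For the upper bound, fix one $K$-decomposition, with row labels $W(i)$. Every term of a $q$-partially unique decomposition is a maximal all-ones rectangle, since otherwise it could be enlarged. A maximal rectangle is determined by its rows. If it contains row $i$, it contains every row $i'$ with $W(i')\supseteq W(i)$. It is therefore determined by an upward-closed family, so there are at most $2^{(1+o(1))\mu_K}$ maximal rectangles. Finally, a $q$-partially unique decomposition is determined by any $K-q$ of its terms.

For $q=1$, use Example 2.2 and $\log(\mu_K!/K!)=(1-o(1))K\mu_K$. ∎

### 5.2. The cost of deciding uniqueness

The *uniqueness problem* asks whether a given $K$-decomposition of a given matrix is the only one. It is in coNP, since a second decomposition certifies a negative answer.

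**Theorem 5.2** (Hardness)**.** *From a formula $\psi$ of size $s$ one can compute in polynomial time an integer*
$$K\le\log s+\tfrac32\log\log s+O(\log\log\log s)$$
*and each of the following:*

*(a) a matrix of Boolean rank $K$ with a $(K-1)$-partially unique decomposition, which is fully unique if and only if $\psi$ is unsatisfiable;*

*(b) a matrix whose Boolean rank is at most $K$ if and only if $\psi$ is satisfiable.*

*In particular, the uniqueness problem is coNP-complete, and it remains hard on minimum decompositions in which each term determines all the others.*

*Proof.* Pad the clauses of $\psi$ to three literals by repetition. Introduce a variable $y$ and the clauses $y\vee\neg x_\nu$ for all $\nu$. Replace each clause $l_1\vee l_2\vee l_3$ by $\neg y\vee z\vee l_3$, where $z$ is a new variable constrained by three clauses to equal $l_1\vee l_2$.

The resulting formula $\varphi$ has size $O(s)$. It has exactly one solution with $y=0$, which is explicit. It has a solution with $y=1$ exactly when $\psi$ is satisfiable.

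Take the least admissible $K$ for which $s_K$ is at least the size of $\varphi$. Then $s_K=O(s)$, which gives the bound on $K$ and $2^{O(K)}=s^{O(1)}$. Apply Theorem 3.1 to $\varphi$ for (a), and to $\psi$ for (b). ∎

Thus an algorithm for either problem with running time $2^{o(s_K)}$, times a polynomial, would decide 3-SAT instances of size $s$ in time $2^{o(s)}$. For fixed $0<\varepsilon<1$, running time $2^{(2-\varepsilon)^K}$ would give time $2^{O(s^{1-\delta})}$ for some $\delta>0$. These implications are unconditional. The exponential time hypothesis [20] excludes both conclusions, whereas the running time it was shown to exclude in [8, 9] is $2^{2^{o(K)}}$.

The next result comes within a factor $K\,\mathrm{polylog}\,K$ of $s_K$ in the exponent.

**Theorem 5.3** (An exact test)**.** *In time $2^{(2+o(1))\mu_K}$, plus a polynomial in the input size, one can decide whether $\mathrm{rank}_{\mathbb B}\{\boldsymbol X\}\le K$. If the rank is $K$, one can decide within the same bound whether a given $K$-decomposition is fully unique.*

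*Proof.* We may assume $\boldsymbol X\neq\boldsymbol 0$. Compute $\boldsymbol X^\circ$. If it has more than $2^K$ rows or columns, the rank exceeds $K$.

Otherwise list the irredundant families by backtracking. Their subfamilies are irredundant, so this costs $2^{O(K)}$ per family. For each pair $(\mathcal A,\mathcal B)$ of families, form the matrix indexed by $\mathcal A\times\mathcal B$ that records which sets intersect. Count the pairs of row and column bijections that carry $\boldsymbol X^\circ$ to it.

This is isomorphism counting for vertex-colored graphs on at most $2^{K+1}$ vertices. It reduces in polynomial time to isomorphism testing [21], which takes quasipolynomial time [22], here $2^{\mathrm{poly}(K)}$.

The sum $\Sigma$ of the counts is the number of pairs $(\boldsymbol W^\circ,\boldsymbol H^\circ)$ with $K$ columns whose product is $\boldsymbol X^\circ$. The rank is at most $K$ exactly when $\Sigma>0$. If the rank is $K$, then by (7) and Lemma 4.1 a decomposition is fully unique exactly when it is stiff and $\Sigma=K!$. Stiffness is checked in polynomial time. ∎

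## 6. Conclusions

Requiring that every term determine all the others still allows the minimum decompositions of a matrix to reproduce the solutions of an arbitrary formula of size $2^K/K^{3/2+o(1)}$. The exponent $3/2$ is exact for realizations as in Theorem 3.1. Partial uniqueness therefore falls short of full uniqueness by a doubly exponential factor at every level, and no polynomial-time condition can replace it unless P = NP. Sufficient conditions such as that of [4] are unaffected.

Two gaps remain, each a factor $K\,\mathrm{polylog}\,K$ in an exponent. One lies between our bounds on $f(K,K-1)$, and the other between Theorems 5.2 and 5.3. Theorem 4.1 closes neither, since it concerns the realization of all formulas of a given size.

## Appendix A. Proof of Lemma 3.1

View an address as a word made of an $m$-bit *cell* and a $b$-bit *seat*. We route the wires through cells by Valiant's two-phase scheme [11], derandomized as in [13]. We then separate them within cells by Beneš's method [12].

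*Cells.* Call a cell *balanced* if, for every $j$, the number of ones in its first $j$ bits is within $\sqrt m$ of $j/2$. By Kolmogorov's maximal inequality, a uniform cell is unbalanced with probability at most $1/4$. So at least $2^{m-1}$ cells are balanced. Place the left nodes in balanced cells, at most $K$ per cell, and do the same for the right nodes.

For a wire from cell $y$ to cell $y'$, choose a balanced cell $z$. In $2m$ *moves*, overwrite $y$ with $z$ bit by bit from left to right, and then overwrite $z$ with $y'$. Each cell visited is a prefix of one balanced cell followed by a suffix of another. Its weight is thus within $3\sqrt m$ of $m/2$, which gives (c).

*Loads.* Choose the cells $z$ independently and uniformly among balanced cells. The *load* of a cell after a given number of moves is the number of wires in it. Fix a cell and $0\le j\le m$.

- After $j$ moves, at most $3K2^j$ wires can be in the cell, each with probability at most $2^{m-j}/2^{m-1}$.
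- After $m+j$ moves, at most $3K2^{m-j}$ wires can be in it, each with probability at most $2^j/2^{m-1}$.

So every load is a sum of independent indicators with total mean at most $6K$. Summing over all cells and all numbers of moves,
$$\mathbb E\sum2^{\mathrm{load}}\le(2m+1)2^me^{6K}\le2^{11K}.$$
Fix the cells $z$ one at a time without increasing the conditional expectation. Each conditional expectation is a sum of explicit products and can be computed exactly in time $2^{O(K)}$. At the end, all loads are at most $11K$.

*Reseating.* Suppose tokens occupy distinct points of $\{0,1\}^b$ and have distinct destinations. They can be moved there, staying at distinct points, in $2b$ steps that may change only the coordinates $1,2,\dots,b,b,\dots,2,1$, respectively.

To see this, join two tokens if their origins differ only in coordinate 1, or if their destinations do. This graph is a union of two matchings, so it has a proper 2-coloring. Set coordinate 1 of each token to its color. Within each half-cube the origins are distinct, and so are the destinations in the other coordinates. Recurse in both halves, and correct coordinate 1 in the last step.

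*Assembly.* Give the left nodes in each cell distinct seats ending in 00, and do the same for the right nodes. This is possible because $K\le2^{b-2}$. In the first step, the wires of a left node change these last two bits to distinct values among 01, 10, 11.

Before each move, pair up the cells that differ only in the bit about to be overwritten. A pair holds at most $22K\le2^b$ wires. Reseat within all cells simultaneously so that the wires in each pair have distinct seats. The move then causes no collision.

After the last move, reseat each wire to the seat of its right node, with the last two bits replaced by distinct values among 01, 10, 11. The final step resets these bits to 00.

There are $1+2m(2b+1)+2b+1=T$ steps. Each uses at most two coordinates, the same for all wires. This proves (a) and (b). ∎

## References

[1] S. Miron, M. Diop, A. Larue, E. Robin, D. Brie, Boolean decomposition of binary matrices using a post-nonlinear mixture approach, Signal Processing 178 (2021) 107809.

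[2] P. Miettinen, S. Neumann, Recent developments in Boolean matrix factorization, arXiv:2012.03127.

[3] M. Parnas, Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank, arXiv:2601.13900.

[4] D. DeSantis, E. Skau, D. P. Truong, B. Alexandrov, Factorization of binary matrices: rank relations, uniqueness and model selection of Boolean decomposition, arXiv:2012.10496.

[5] M. Lin, G. Xu, Characterizing identifiability in Boolean factor models, arXiv:2610.02682.

[6] J. Orlin, Contentment in graph theory: covering graphs with cliques, Indagationes Mathematicae 80 (1977) 406–424.

[7] I. Nor, D. Hermelin, S. Charlat, J. Engelstadter, M. Reuter, O. Duron, M.-F. Sagot, Mod/Resc parsimony inference: theory and application, Information and Computation 213 (2012) 23–32.

[8] M. Cygan, M. Pilipczuk, M. Pilipczuk, Known algorithms for Edge Clique Cover are probably optimal, SIAM Journal on Computing 45 (2016) 67–83.

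[9] S. Chandran, D. Issac, A. Karrenbauer, On the parameterized complexity of biclique cover and partition, in: IPEC 2016, LIPIcs 63, article 11.

[10] Y. Shitov, A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068.

[11] L. G. Valiant, A scheme for fast parallel communication, SIAM Journal on Computing 11 (1982) 350–361.

[12] V. E. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.

[13] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, Journal of Computer and System Sciences 37 (1988) 130–143.

[14] J. M. Berger, A note on error detection codes for asymmetric channels, Information and Control 4 (1961) 68–73.

[15] W. H. Kautz, R. C. Singleton, Nonrandom binary superimposed codes, IEEE Transactions on Information Theory 10 (1964) 363–377.

[16] D. de Caen, D. A. Gregory, N. J. Pullman, The Boolean rank of zero-one matrices, in: 3rd Caribbean Conference on Combinatorics and Computing, 1981, pp. 169–173.

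[17] D. Kleitman, On Dedekind's problem: the number of monotone Boolean functions, Proceedings of the American Mathematical Society 21 (1969) 677–682.

[18] V. B. Alekseev, On the number of intersection semilattices (in Russian), Diskretnaya Matematika 1 (1989) 129–136.

[19] N. Pippenger, Entropy and enumeration of Boolean functions, IEEE Transactions on Information Theory 45 (1999) 2096–2100.

[20] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[21] R. Mathon, A note on the graph isomorphism counting problem, Information Processing Letters 8 (1979) 131–132.

[22] L. Babai, Graph isomorphism in quasipolynomial time, in: STOC 2016, pp. 684–697.
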